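# The proximal point algorithm for subanalytic DC functions on Hadamard manifolds: convergence without Lipschitz gradients

Claude

*Autonomous unpublished manuscript*

**Abstract** The proximal point algorithm for a difference $f=g-h$ of convex functions on a Hadamard manifold is analysed for $f$ subanalytic and bounded below, $g$ lower semicontinuous and $h$ finite. It is proved that every bounded sequence generated by the algorithm has finite length and converges to a critical point at a polynomial rate, provided that the two subgradients used at each iterate differ by a Clarke subgradient of $f$. Such a choice always exists. It is automatic when $g$ or $h$ is differentiable, and unnecessary when both are subanalytic. Under this proviso the components need not be subanalytic or have Lipschitz gradients. The result persists under relative errors. Two examples show that the proviso cannot be omitted, and that subanalyticity cannot be replaced by the Łojasiewicz inequality at the cluster points.

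**Keywords** DC functions · proximal point algorithm · Hadamard manifolds · subanalytic functions · finite length

**Mathematics Subject Classification** 90C26 · 49J52 · 32B20

## 1 Introduction

The Proximal Point Algorithm of Martinet [1] and Rockafellar [2] minimizes a convex function $f$ by the recursion
$$x^{k+1}=\arg\min_{x\in\mathbb R^n}\Big\{f(x)+\frac1{2c_k}|x-x^k|^2\Big\},\qquad 0<b\le c_k\le c .$$
If a minimizer exists, the whole sequence converges. Ferreira and Oliveira [3] reached the same conclusion on Hadamard manifolds. For nonconvex subanalytic functions, the inequality of Łojasiewicz [4] takes the place of convexity and shows that bounded sequences have finite length [5].

We are concerned with the DC (difference of convex functions) problem
$$\min_{x\in M}f(x)=g(x)-h(x),$$
where $M$ is a Hadamard manifold and $g,h$ are convex. For $M=\mathbb R^n$, Sun, Sampaio and Candido [6] combined an ascent step for $h$ with a proximal step for $g$. Souza and Oliveira [7] carried this method to Hadamard manifolds under the name DCPPA, and related methods followed (see [8], [9]). It is proved in [7] that the cluster points of a bounded sequence are critical. Convergence of the whole sequence is obtained there when the critical point is unique, and [7, Remark 2] proposes to study it under conditions on the objective, such as sharpness of its minima.

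The decomposition of $f$ is chosen by the user, so one would like regularity of $f$ alone to force convergence. The available Łojasiewicz-type theorems also restrict the decomposition. Le Thi, Huynh and Pham Dinh [10] treat the classical DC algorithm for subanalytic $f$ when $g$ or $h$ has a locally Lipschitz gradient. Similar assumptions are made for proximal methods in [11], [12]; see [13] for a recent result with smooth components on manifolds. A second approach [14], [15] imposes the Kurdyka–Łojasiewicz inequality on an auxiliary function containing the conjugate of $h$. In $\mathbb R^n$ this covers the case where both components are subanalytic.

These restrictions come from the standard proof [16], which needs a subgradient of size $O(d(x^k,x^{k+1}))$ at $x^{k+1}$. This already fails for $f(x)=x^2/2$ and $h(x)=|x|^{3/2}$, where the step has order $|x^k|^{3/2}$.

Our aim is to remove the restrictions. Let $f$ be subanalytic and bounded below, $g$ lower semicontinuous and $h$ finite. We prove that **every bounded DCPPA sequence has finite length, whatever the decomposition, if its subgradients are chosen consistently** (Theorem 3). Consistency means that the subgradients of $g$ and $h$ used at an iterate differ by a Clarke subgradient of $f$. It can always be achieved, and it is automatic if one component is differentiable. The sequence converges at a polynomial rate whose exponent depends only on $f$ and on the limit. To our knowledge this is new even for a polynomial on $\mathbb R^n$ with $C^1$ components.

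Neither consistency nor subanalyticity can be discarded. An inconsistent sequence may have a circle of cluster points when $f$ is a convex quadratic. With $C^1$ components, the same may happen for a $C^2$ function that satisfies the Łojasiewicz inequality near that circle. The theorem therefore cannot be derived from this inequality.

The proof compares two facts. By convexity of $h$, the gradients of $f$ along the sequence nearly cancel when tested against translations and homotheties. By subanalyticity, the level sets of $f$ move almost by such maps, at every location and scale. Together these facts bound the time spent between two levels. The use of definable choice follows Kurdyka [17], and the ordered sheets of Sect. 3 are modelled on Lipschitz stratifications [18]. Lai and Song [19] follow subgradient sequences through neighbourhoods of such strata. The cancellation rests on the three-point identity of Chen and Teboulle [20].

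Sect. 2 collects the facts we use. Sect. 3 describes the motion of subanalytic level sets. The exact and inexact algorithms are analysed in Sects. 4 and 5. Sect. 6 contains the examples and some applications.

## 2 Basic Concepts

For convexity on manifolds we refer to [3], [21]. On a Hadamard manifold $M$, the comparison theorem for triangles gives
$$\langle\exp_x^{-1}y,\exp_x^{-1}x'\rangle+\langle\exp_{x'}^{-1}y,\exp_{x'}^{-1}x\rangle\ge d^2(x,x').\tag{1}$$
The subdifferential $\partial h(x)$ of a convex function consists of the $w\in T_xM$ such that $h(y)\ge h(x)+\langle w,\exp_x^{-1}y\rangle$ for all $y$. A finite convex function is locally Lipschitz, and its subdifferentials are nonempty and bounded on bounded sets.

We fix a $C^\infty$ diffeomorphism and identify $M$ with $\mathbb R^n$. The Euclidean product and norm are written $u\cdot v$ and $|u|$. In coordinates, a subgradient $w$ stands for the coefficient vector of the linear form $\langle w,\cdot\rangle$. Thus, uniformly for bounded $x,y,w$,
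$$\langle w,\exp_x^{-1}y\rangle=w\cdot(y-x)+O(|y-x|^2).\tag{2}$$
In particular, the subgradients of a convex function are its Fréchet subgradients.

The Clarke subdifferential $\partial^\circ f(x)$ contains the Fréchet subgradients of $f$. If $f$ is locally Lipschitz, it also contains the Fréchet supergradients, and it is convex, compact and upper semicontinuous in $x$. If $h$ is locally Lipschitz, then $\partial^\circ(f+h)\subset\partial^\circ f+\partial^\circ h$ (see [22, Chap. 2]).

A function is *subanalytic* if its graph over its domain is subanalytic in the chosen coordinates. The metric need not be analytic. If it is, as for hyperbolic spaces and positive definite matrices, then every analytic function is subanalytic in normal coordinates.

By *definable* we mean globally subanalytic. Bounded subanalytic sets are definable. We call a definable set with empty interior *negligible*. We use the following standard facts [23].

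- Sets described by first-order formulas from definable data are definable, and definable families of nonempty sets have definable selections.
- A definable set has a finite partition into definable $C^2$ manifolds on which finitely many given definable functions are $C^2$.
- Finite unions and closures of negligible sets are negligible. The fibres of a negligible set are negligible, except over a negligible set of parameters. Negligible subsets of $\mathbb R$ are finite, with bounded cardinality in a definable family.
- A definable function of $t>0$ has a convergent Puiseux expansion at $0$.

**Proposition 1** *Let $A_p\subset\mathbb R^n$ be a definable family of sets of dimension at most $d$. There are a constant $C$ and finitely many definable maps $\sigma(u,p)$, with $u\in\mathbb R^{d'}$ and $d'\le d$, whose images cover $A_p$ for each $p$ and which satisfy*
$$|u-u'|\le|\sigma(u,p)-\sigma(u',p)|\le C|u-u'|.\tag{3}$$

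*Proof* The L-regular decomposition with parameters [24] splits the family into finitely many families of uniformly Lipschitz graphs in suitable orthonormal coordinates. Extend each graph by McShane's formula, which is definable. □

**Proposition 2** *Let $\phi(u,p)$, $u\in\mathbb R^d$, be definable. There are a constant $C$ and a definable family of negligible sets $B_p\subset\mathbb R^d$ outside which $\phi(\cdot,p)$ is differentiable and*
$$|\partial_u\phi(u,p)|\le C|\phi(u,p)|/\operatorname{dist}(u,B_p).$$

*Proof* Apply the preparation theorem [18], [25] in the variable $u_i$. On each of finitely many cells, $\phi=a|u_i-\theta|^qU$. Here $a$ and $\theta$ do not depend on $u_i$, and $U$ is a nonvanishing analytic function, on a compact set, of bounded terms of the form $a'|u_i-\theta|^{q'}$. Hence $|u_i-\theta||\partial_{u_i}\phi|\le C|\phi|$. Include in $B_p$ the cell boundaries, the graphs of the functions $\theta$ for all $i$, and the points of nondifferentiability. □

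A *stratification* of a definable function $f:\Omega\to\mathbb R$ is a finite partition of $\Omega$ into definable $C^1$ manifolds on which $f$ is $C^1$. A vector $s$ is a *stratified gradient* at a point $x$ of a stratum $\Sigma$ if $s\cdot v=d(f|_\Sigma)_xv$ for all $v\in T_x\Sigma$. Every Fréchet subgradient is one.

**Proposition 3** *A lower semicontinuous definable function has a stratification of its domain for which every Clarke subgradient is a stratified gradient.*

*Proof* This is the projection formula of [26]. □

## 3 Level Sets of Subanalytic Functions

The objects in this section depend on a parameter $p=(\varepsilon,\kappa)\in P=(0,1)^2$, which we often omit. The number $\varepsilon$ is a level of the objective and $\kappa$ is a tolerance.

A *velocity* on $\mathbb R^d\times P$ is a vector $\xi=(\dot u,\dot\varepsilon)\in\mathbb R^{d+1}$. It acts on functions by $\xi\phi=\partial_u\phi\,\dot u+\partial_\varepsilon\phi\,\dot\varepsilon$. We never differentiate with respect to $\kappa$.

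A *gauge* on an open definable subset of $\mathbb R^d\times P$ consists of an integer exponent $A\ge0$, finitely many positive definable functions $\psi$, and finitely many bounded definable functions $\phi$. Where these functions are differentiable, it defines the seminorm
$$N_u(\xi)=\sum_\psi\frac{|\xi\psi|}{\psi}+\kappa^{-A}\sum_\phi|\xi\phi| .$$
A finite sum of gauges is dominated by a gauge.

**Lemma 1** *Let $N$ be a $C^1$ gauge on an open definable set $U\subset\mathbb R^d\times\mathbb R^{d'}\times P$. There are a gauge $N'$ on $\mathbb R^d\times P$ and a negligible set $B'$ with the following property. If $(u,e,p)\in U$ and $(u,p)\notin B'$, then for every velocity $\xi\in\mathbb R^{d+1}$ there is $\dot e\in\mathbb R^{d'}$ with $N_{(u,e)}(\xi,\dot e)\le N'_u(\xi)$.*

*Proof* For $z=(u,p)$ in the projection of $U$, put
$$Q_{z,e}(\xi)=\min_{\dot e}N_{(u,e)}(\xi,\dot e),\qquad Q_z=\sup_eQ_{z,e}.$$
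The minimum is attained because the seminorm is polyhedral.

We first show that $Q_z$ is finite outside a negligible set. Otherwise there is a coordinate vector $\xi$ such that $Q_z(\xi)=\infty$ on an open set, hence on a segment $z(\tau)=z_0+\tau\xi$. Choose $e(\tau,t)$ definably, for $t>0$, so that $Q_{z(\tau),e(\tau,t)}(\xi)>t$. Apply Proposition 2 in the variable $\tau$ to the coordinates of $e$, and to the functions of $N$ evaluated at $(z(\tau),e(\tau,t))$. Since $\kappa$ is fixed on the segment, we obtain
$$t<N(\xi,\partial_\tau e)\le C/\operatorname{dist}(\tau,B_t),$$
where $C$ and the cardinality of $B_t$ are bounded independently of $t$. For every $t$, some point of the segment is at a fixed positive distance from $B_t$. This is a contradiction for large $t$.

Suppose now that $Q_z$ is finite. It is the supremum of the bounded set of linear forms dominated by some $Q_{z,e}$. From this set choose a basis of its span whose volume exceeds half the supremum of such volumes. By Cramer's rule, every form in the set has coefficients of absolute value at most $2$ in this basis. Therefore
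$$Q_z\le2\sum_{j=1}^{d+1}Q_{z,e_j}$$
for some $e_1,\dots,e_{d+1}$.

Choose the $e_j$ as definable functions of $z$. They are $C^1$ outside a negligible set, and there $Q_{z,e_j}(\xi)\le N(\xi,\xi e_j)$. The right side is the gauge obtained by composing the functions of $N$ with $z\mapsto(z,e_j(z))$. Extend the composed functions by $1$, and let $N'$ be twice the sum of these gauges. □

The next lemma says that, in a ball of any radius, a definable family moves almost by a homothety.

**Lemma 2** *Let $\sigma:\mathbb R^d\times P\to\mathbb R^n$ be definable and let $A\ge0$ be an integer. For finitely many $j$, let $\sigma_j:U_j\to\mathbb R^n$ be a definable $C^1$ map and $N_j$ a $C^1$ gauge on an open set $U_j\subset\mathbb R^{d_j}\times P$. There are a gauge $N'$ and a negligible set $B'$ such that, for $(u,p)\notin B'$, $\rho>0$ and any velocity $\xi$, some number $\lambda$ with $|\lambda|\le N'_u(\xi)$ has the following property.*

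*Whenever $(u',p)\in U_j$ and $|\sigma_j(u')-\sigma(u)|<\rho$, there is a velocity $\xi'$ with the same $\dot\varepsilon$ as $\xi$ such that*
$$N_{j,u'}(\xi')\le N'_u(\xi),\qquad\big|\xi'\sigma_j(u')-\xi\sigma(u)-\lambda(\sigma_j(u')-\sigma(u))\big|\le\kappa^A\rho N'_u(\xi).\tag{4}$$

*Proof* We prove (4) with the larger $\ell^1$ norm. Remove a closed negligible set so that $\sigma$ is $C^1$. For a pair of indices $j,j'$, possibly equal, consider the open set of all $(u,\rho,u',u'',p)$ for which the vectors
$$\Phi'=\frac{\sigma_j(u')-\sigma(u)}\rho,\qquad\Phi''=\frac{\sigma_{j'}(u'')-\sigma(u)}\rho$$
are defined and have length less than $1$. On this set take a gauge, with exponent at least $A$, that dominates $N_{j,u'}+N_{j',u''}$. Include $\rho$ among its positive functions and the coordinates of $\Phi',\Phi''$ among its bounded functions. Apply Lemma 1 with $e=(\rho,u',u'')$, and let $N'$ dominate the resulting gauges for all pairs.

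With $\lambda=\dot\rho/\rho$, the vector in (4) is $\rho$ times the derivative of $\Phi'$. Hence any two targets $(j,u')$ and $(j',u'')$ admit a common $\lambda$.

For a single target, the admissible $\lambda$ with $|\lambda|\le N'_u(\xi)$ form a projection of a polyhedron, hence a compact interval. Pairwise intersecting compact intervals have a common point. □

Fix a bounded definable set $\Omega\subset\mathbb R^n$, a definable function $f:\Omega\to\mathbb R$ and a stratification of $f$. Put
$$X_\varepsilon=\{x\in\Omega:\varepsilon\le f(x)\le2\varepsilon\}.$$

A *system of sheets* is a list $(\sigma_i,N_i,\mu_i)$, $1\le i\le i_0$. Here $\sigma_i:\mathbb R^{d_i}\times P\to\mathbb R^n$ is definable and satisfies (3), $N_i$ is a gauge on its domain, and $\mu_i\ge1$ is an integer. We write
$$Y_i=\sigma_i(\mathbb R^{d_i}),\qquad Z_i=\bigcup_{j>i}Y_j,\qquad\nu_i=\sum_{j\le i}(\mu_j+1).$$
The sets $Y_i$ are closed. The distance to the empty set is $+\infty$.

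A *site* is a triple $I=(i,u,\rho)$, with radius $\rho\ge0$, whose centre $z_I=\sigma_i(u)$ satisfies
$$\operatorname{dist}(z_I,Z_i)>\tfrac12\kappa^{-\mu_i}\rho .$$
For a site we put
$$v_I(\xi)=\xi\sigma_i(u),\qquad\|\xi\|_I=\sup_{|u'-u|\le4\rho}N_{i,u'}(\xi).$$

**Theorem 1** *There are a system of sheets with $Y_1=\mathbb R^n$, an integer $m\ge2$ and a constant $C$ such that, for all small $\kappa$ and $\varepsilon=\kappa^m$, the quantities $v_I$ and $\|\cdot\|_I$ are defined at every site $I=(i,u,\rho)$ and satisfy the following.*

*(a) If $z'\in Y_i$ and $|z'-z_I|<2\rho$, there is a velocity $\zeta$ with $\dot\varepsilon=0$, $\|\zeta\|_I\le2\kappa$ and $|v_I(\zeta)-(z'-z_I)|\le\kappa^2\rho$.*

*(b) If $\|\xi\|_I\le1$, there is $\lambda\in[-1,1]$ with this property. Every site $J=(j,u',\rho')$ with $j\le i$, $\rho'\le\rho/2$ and $|z_J-z_I|<2\rho$ has a velocity $\xi_J$, with the same $\dot\varepsilon$ as $\xi$, such that $\|\xi_J\|_J\le2$ and*
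$$|v_J(\xi_J)-v_I(\xi)-\lambda(z_J-z_I)|\le\begin{cases}5\kappa^2\rho,&j=i,\\2\kappa^{\nu_{i-1}+3}\rho,&j<i.\end{cases}$$

*(c) If $\operatorname{dist}(z_I,\Omega)\le1$, there is a velocity $\xi$ with $\dot\varepsilon=\varepsilon$, $\|\xi\|_I\le C$ and $|v_I(\xi)|\le C\kappa^{\nu_{i_0}+1}$.*

*(d) If $z_I\in X_\varepsilon$ and $s$ is a stratified gradient at $z_I$, then every velocity $\xi$ satisfies*
$$|s\cdot v_I(\xi)-f(z_I)\dot\varepsilon/\varepsilon|\le\kappa\varepsilon\|\xi\|_I .$$

*Proof* **Construction.** During the construction, $\varepsilon$ and $\kappa$ are independent. Start the list with $\sigma_1(u)=u$ on $\mathbb R^n$, and treat the sheets in order of nonincreasing dimension. Each sheet receives $N_i$, $\mu_i$, an auxiliary gauge $N_i^+$ and a closed negligible set $B_i$. Suppose this has been done for $j<i$.

1. Apply Lemma 2 to $\sigma_i$, with $A=\nu_{i-1}+3$ and the data $(\sigma_j,N_j^+)$ on the complement of $B_j$, for $j<i$. To the resulting gauge add, as bounded functions, the entries of $\partial_u\sigma_i$ and the function $\phi_0$ equal to $f(\sigma_i)/\varepsilon$ where $\sigma_i\in X_\varepsilon$. Extend these functions by zero where they are undefined. Raise the exponent, if necessary, to an integer $A_i\ge2$. This defines $N_i$. Put $\mu_i=A_i+2$.

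2. Apply Lemma 2 again, with $A=0$, both maps equal to $(u,p)\mapsto u$, and the gauge $N_i$ on a dense open definable set where it is $C^1$. Let $N_i^+$ be twice the resulting gauge.

3. Let $B_i$ contain all exceptional sets in steps 1 and 2, and those given by Proposition 2 for the functions of $N_i$. Enlarge it so that, outside $B_i$, the map $\sigma_i$ and both gauges are $C^2$. Require also that the indicators of $\{\sigma_i\in X_\varepsilon\}$ and of $\{\sigma_i\in\Sigma\}$, for each stratum $\Sigma$, be locally constant there.

4. Outside a negligible set of parameters, the fibre $B_{i,p}$ has dimension less than $d_i$, and is empty if $d_i=0$. Use Proposition 1 to cover its image under $\sigma_i$ by finitely many sheets of smaller dimension, and add them to the list.

The process ends because the dimensions decrease. Outside a negligible subset of $P$ we have $\sigma_i(B_{i,p})\subset Z_i$ for all $i$.

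**Choice of $m$.** Take $R>1+\sup_{x\in\Omega}|x|$. On $\{(u,p)\notin B_i:|\sigma_i(u)|<R\}$, some $C^1$ gauge dominates
$$N_i^+(\xi)+\kappa^{-\nu_{i_0}-1}|\xi\sigma_i| .$$
Lemma 1 with $d=0$ turns it into a gauge $N_i^0$ on $P$.

Fix $\kappa$ and let $\varepsilon\to0$. Each bounded function $\phi$ of $N_i^0$ satisfies $\varepsilon\partial_\varepsilon\phi\to0$, by its Puiseux expansion. Each positive function $\psi$ satisfies $\varepsilon|\partial_\varepsilon\psi|\le C\psi$ for small $\varepsilon$, by Proposition 2, with $C$ independent of $\kappa$.

Consequently there is a constant $C$ such that, for all but finitely many $\kappa$, the following holds for $\varepsilon<\varepsilon_0(\kappa)$: the parameter $p$ avoids all the exceptional subsets of $P$, and each $N_i^0$ is at most $C$ on the velocity $\dot\varepsilon=\varepsilon$. We may take $\varepsilon_0$ positive and definable. By its Puiseux expansion, $\varepsilon_0(\kappa)>\kappa^m$ for some $m\ge2$ and all small $\kappa$. From now on $\varepsilon=\kappa^m$.

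**Estimates at a site.** Let $\rho>0$. By (3) and the inclusion $\sigma_i(B_{i,p})\subset Z_i$, the ball $|u'-u|\le5\rho$ is at distance at least $\kappa^{-\mu_i}\rho/C$ from $B_{i,p}$. Proposition 2 and $\mu_i=A_i+2$ give, for small $\kappa$,
$$\|(\dot u,0)\|_I\le\kappa|\dot u|/\rho .\tag{5}$$
The entries of $\partial_u\sigma_i$ belong to the gauge, and $\partial_u(\xi\sigma_i)=\xi(\partial_u\sigma_i)$. Integration along a segment gives
$$|\xi\sigma_i(u')-\xi\sigma_i(u)|\le\kappa^2|u'-u|\,\|\xi\|_I\qquad(|u'-u|\le4\rho).\tag{6}$$

For the same $u'$, step 2 with radius $5\rho$ provides $\xi'=(\dot u',\dot\varepsilon)$ such that
$$N_{i,u'}(\xi')\le\tfrac12N^+_{i,u}(\xi),\qquad|\dot u'-\dot u|\le5\rho N^+_{i,u}(\xi).$$
Applying (5) to $\xi-\xi'$, we obtain for $\kappa\le1/10$
$$\|\xi\|_I\le N^+_{i,u}(\xi).\tag{7}$$
This also holds for $\rho=0$, since the radius of a site can be slightly increased.

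**Verification.** For (a), write $z'=\sigma_i(u')$ and put $\zeta=(u'-u,0)$. Then $|u'-u|<2\rho$, and (5) gives $\|\zeta\|_I\le2\kappa$. Integrating (6) bounds the error by $4\kappa^3\rho\le\kappa^2\rho$.

For (b), take $\lambda$ from step 1 with radius $2\rho$. If $j<i$, use (4) and then (7) at $J$. If $j=i$, put $\xi_J=\xi+\lambda\zeta$, with $\zeta$ as above for $z'=z_J$. The ball defining $\|\cdot\|_J$ lies inside the one defining $\|\cdot\|_I$, so $\|\xi_J\|_J\le\|\xi_J\|_I\le2$. The error equals
$$[v_J(\xi_J)-v_I(\xi_J)]+\lambda[v_I(\zeta)-(z_J-z_I)],$$
which has length at most $5\kappa^2\rho$ by (6) and (a).

Assertion (c) follows from the bound on $N_i^0$ and (7).

In (d), step 3 shows that $\sigma_i$ maps a neighbourhood of $(u,p)$ into one stratum, and that $\phi_0=f(\sigma_i)/\varepsilon$ there. Hence
$$\varepsilon\,\xi\phi_0=s\cdot v_I(\xi)-f(z_I)\dot\varepsilon/\varepsilon .$$
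Since $|\xi\phi_0|\le\kappa\|\xi\|_I$, the assertion follows. □

## 4 Proximal Point Algorithm

In the DC problem we assume that $g:M\to\mathbb R\cup\{+\infty\}$ is proper, convex and lower semicontinuous, that $h:M\to\mathbb R$ is convex, and that $f=g-h$ is bounded below. A point $x$ is *critical* if $\partial g(x)\cap\partial h(x)\neq\emptyset$. We recall the algorithm of [7], without its stopping test.

**Algorithm (DCPPA)**

*Step 1.* Choose $x^0\in M$ and numbers $c_k\in[b,c]$, where $b>0$. Set $k=0$.

*Step 2.* Choose $w^k\in\partial h(x^k)$ and put $y^k=\exp_{x^k}(c_kw^k)$.

*Step 3.* Let $x^{k+1}$ minimize $g+\frac1{2c_k}d^2(\cdot,y^k)$. Increase $k$ and go to Step 2.

Step 3 supplies the subgradient
$$a^{k+1}=c_k^{-1}\exp^{-1}_{x^{k+1}}y^k\in\partial g(x^{k+1}).\tag{8}$$
Put $s^k=a^k-w^k$. We call the sequence *consistent* if $s^k\in\partial^\circ f(x^k)$ for all $k\ge1$.

**Proposition 4** *At every iteration $k\ge1$, some choice of $w^k$ is consistent. If $g$ or $h$ is differentiable at $x^k$, every choice is consistent.*

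*Proof* By (2), $h$ is locally a Euclidean convex function minus a quadratic. Its Clarke subgradients are therefore Fréchet subgradients, so $\partial^\circ h=\partial h$. The sum rule gives
$$a^k\in\partial^\circ(f+h)(x^k)\subset\partial^\circ f(x^k)+\partial h(x^k),$$
which proves the first assertion.

If $h$ is differentiable at $x^k$, then $s^k$ is a Fréchet subgradient of $f$. If $g$ is differentiable there, then $f$ is Lipschitz near $x^k$ and $s^k$ is a Fréchet supergradient. □

For smooth $f$, the consistent choice is $w^k=a^k-\operatorname{grad}f(x^k)$.

After discarding the first term, we may suppose that $f(x^0)<\infty$. Write
$$\ell_k=|x^k-x^{k-1}|,\qquad\delta_k=f(x^{k-1})-f(x^k).$$

**Proposition 5** *If $\{x^k\}$ is bounded, there are a constant $K>0$, real numbers $H_k$ and a bounded sequence $\{\omega^k\}\subset\mathbb R^n$ such that*
$$D_{j,k}:=H_j-H_k-\omega^k\cdot(x^j-x^k)\ge0\qquad(j,k\ge0),\tag{9}$$
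$$\ell_k^2+D_{k,k-1}\le K\delta_k\qquad(k\ge1),\tag{10}$$
$$|s^k+\omega^k-\omega^{k-1}|\le K\ell_k\qquad(k\ge1).\tag{11}$$

*Proof* The $w^k$ are bounded. Let $K_0$ be a constant for the remainder in (2), and put
$$H_k=h(x^k)+K_0|x^k|^2,\qquad\omega^k=w^k+2K_0x^k .$$
The subgradient inequality gives (9).

As in [7], we combine (8) with (1), but we keep the term coming from $h$:
$$\delta_{k+1}\ge c_k^{-1}d^2(x^k,x^{k+1})+\big[h(x^{k+1})-h(x^k)-\langle w^k,\exp^{-1}_{x^k}x^{k+1}\rangle\big].\tag{12}$$
The bracket is nonnegative and at least $D_{k+1,k}-2K_0\ell_{k+1}^2$. The Riemannian and Euclidean distances are comparable on bounded sets, so (10) follows.

The map $(x,x',w,t)\mapsto t^{-1}\exp_{x'}^{-1}\exp_x(tw)$ is smooth for $t\in[b,c]$ and equals $w$ when $x'=x$. Hence $|a^k-w^{k-1}|=O(\ell_k)$, which gives (11). □

For an integer interval $I=[q,r]$ with $q\ge1$, put
$$\ell(I)=\sum_{k=q+1}^r\ell_k,\qquad S_I=\sum_{k\in I}s^k,\qquad\Delta_I=\sum_{k\in I}\delta_k .$$

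**Lemma 3** *Suppose that $\{x^k\}$ and $\{\omega^k\}$ are bounded and (9)–(11) hold. There is $C$ such that, whenever $\ell(I)\le1$, we have $|S_I|\le C$ and*
$$\Big|\sum_{k\in I}s^k\cdot(x^k-x^q)\Big|\le|S_I\cdot(x^r-x^q)|+C\big(\ell(I)^2+\Delta_I\big).$$

*Proof* Summing (11) gives
$$|S_I+\omega^r-\omega^{q-1}|\le K(\ell(I)+\ell_q),\tag{13}$$
so $S_I$ is bounded. The three-point identity reads
$$(\omega^{k-1}-\omega^k)\cdot(x^k-x^q)=D_{q,k-1}-D_{q,k}-D_{k,k-1}.$$
Sum it over $q<k\le r$ and use (10) and (11). The left side of the asserted inequality is then at most $D_{q,r}+K\Delta_I+K\ell(I)^2$. Moreover,
$$D_{q,r}\le D_{q,r}+D_{r,q-1}=D_{q,q-1}+(\omega^r-\omega^{q-1})\cdot(x^r-x^q).$$
Now apply (13), together with $|x^r-x^q|\le\ell(I)$ and $\ell_q^2+D_{q,q-1}\le K\delta_q$. □

The next theorem uses only (9)–(11), and not the particular algorithm.

**Theorem 2** *Let $f:\Omega\to\mathbb R$ be definable and bounded below on a bounded set, with a given stratification. Let $x^k\in\Omega$, and let $s^k$ be a stratified gradient at $x^k$. Suppose that (9)–(11) hold with $\{\omega^k\}$ bounded. Then $f(x^k)$ decreases to a limit $f^*$, and*
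$$f(x^k)-f^*=O(k^{-1-2\beta}),\qquad\sum_{j>k}\ell_j=O(k^{-\beta}),$$
*where $\beta>0$ depends only on $f-f^*$ and the stratification.*

*Proof* By (10) the values decrease. Subtract $f^*$ from $f$ and apply Theorem 1. Let $\kappa$ be small and $\varepsilon=\kappa^m$. Constants $C$ below do not depend on $\kappa$. Consider the finite integer interval
$$I_\varepsilon=\{k\ge1:\varepsilon\le f(x^k)\le f(x^{k-1})\le2\varepsilon\},$$
and put $T=\#I_\varepsilon$ and $L=\sum_{k\in I_\varepsilon}\ell_k$. The main task is to prove
$$T\varepsilon\le C\kappa(1+L).\tag{14}$$

**Labels.** Call a pair $(j,\rho)$ *admissible* at $x$ if
$$\operatorname{dist}(x,Y_j)\le\kappa\rho,\qquad\operatorname{dist}(x,Z_j)\ge\kappa^{-\mu_j}\rho .$$
Suppose that $\operatorname{dist}(x,Z_i)\ge R>0$. For $j\le i$ put $\rho_j=\kappa^{\nu_i-\nu_{j-1}-1}R$. Then
$$\rho_i=\kappa^{\mu_i}R,\qquad\rho_j=\kappa^{\mu_j+1}\rho_{j+1}\ \ (j<i),\qquad\kappa^{\nu_i}R\le\rho_j\le\kappa R .$$
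Take the largest $j\le i$ with $\operatorname{dist}(x,Y_j)\le\kappa\rho_j$. It exists because $Y_1=\mathbb R^n$. By maximality, $(j,\rho_j)$ is admissible at $x$. We call this the *$(i,R)$-rule*. For fixed $(i,R)$ it produces at most $i_0$ different labels.

**Windows.** Suppose that each index $k$ of an interval $I$ has a label admissible at $x^k$, with at most $i_0$ different labels in all. We split $I$ into *windows* as follows. Let $q$ be the first unused index and $(j,\rho)$ its label. Let $r\ge q$ be the last index of $I$ that has the same label and satisfies $\ell([q,r])\le\rho$. Form the window $J=[q,r]$ with radius $\rho_J=\rho$, and repeat.

The first indices of two windows with the same label are separated by a path of length greater than their radius. Therefore
$$\sum_J\rho_J\le i_0\big(\ell(I)+\max_J\rho_J\big).\tag{15}$$
For each window choose $z_J=\sigma_j(u)\in Y_j$ within $\kappa\rho$ of $x^q$. Then $(j,u,\rho)$ is a site, which we also denote by $J$.

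First label $I_\varepsilon$ by the $(i_0,1)$-rule and split it into *initial windows*. Call a window *terminal* if its radius is at most $\kappa\varepsilon$. In any window $I$ with label $(i,\rho)$, every $k\in I$ satisfies
$$\operatorname{dist}(x^k,Z_i)\ge(\kappa^{-\mu_i}-1)\rho\ge\kappa^{1-\mu_i}\rho .\tag{16}$$

If $I$ is not terminal, we relabel its indices and split it into *children*. When $\operatorname{dist}(x^k,Y_i)\le\kappa^2\rho$, give $k$ the label $(i,\kappa\rho)$, which is admissible by (16). Otherwise $i>1$ and $\operatorname{dist}(x^k,Z_{i-1})\ge\kappa^2\rho$, and we use the $(i-1,\kappa^2\rho)$-rule.

A child $J$ with label $(j,\rho_J)$ thus satisfies $|z_J-z_I|<2\rho$ and
$$\rho_J=\kappa\rho\ \text{ if }j=i,\qquad\kappa^{\nu_{i-1}+2}\rho\le\rho_J\le\kappa\rho\ \text{ if }j<i.\tag{17}$$
By (15), the radii of the children add up to at most $2i_0\rho$. There are at most $m+1$ generations.

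**The estimate on a window.** For a window $I$ define
$$F_I=\sum_{k\in I}f(x^k),\qquad V_I=\sum_{k\in I}s^k\cdot(x^k-z_I),$$
$$E_I=\sup_{\|\xi\|_I\le1}\big|S_I\cdot v_I(\xi)-F_I\dot\varepsilon/\varepsilon\big| .$$
We claim that
$$E_I+|V_I|\le C\big(\kappa\rho_I+\kappa\varepsilon\,\#I+\Delta_I\big).\tag{18}$$

Let $I$ be terminal, with label $(i,\rho)$. The $s^k$ are bounded by Lemma 3, so $|V_I|\le C\rho\,\#I$. For $k\in I$, take the largest $j$ with $x^k\in Y_j$. By (16) we have $j\le i$, and $x^k$ is the centre of a site of radius zero on the sheet $j$. If $\|\xi\|_I\le1$, parts (b) and (d) of Theorem 1 give
$$|s^k\cdot v_I(\xi)-f(x^k)\dot\varepsilon/\varepsilon|\le2\kappa\varepsilon+C\rho .$$
Since $\rho\le\kappa\varepsilon$, summation proves (18).

Now let $I=[q,r]$ be nonterminal, with label $(i,\rho)$, and assume (18) for its children. Given $\|\xi\|_I\le1$, take $\lambda$ and the velocities $\xi_J$ from Theorem 1(b). By (17),
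$$|v_J(\xi_J)-v_I(\xi)-\lambda(z_J-z_I)|\le5\kappa\rho_J .$$
We also have the identity
$$\sum_JS_J\cdot(z_J-z_I)=V_I-\sum_JV_J .$$
Since $S_I=\sum S_J$, $F_I=\sum F_J$ and $|S_J|\le C$, it follows that
$$E_I\le2\sum_JE_J+\sum_J|V_J|+|V_I|+C\kappa\rho .\tag{19}$$
In particular, $E_I$ is finite.

The indices $q$ and $r$ had the same label when $I$ was formed. So $x^r$ is within $\kappa\rho$ of a point $z'\in Y_i$, and $|z'-z_I|<2\rho$. Theorem 1(a) gives a velocity $\zeta$ with
$$\dot\varepsilon=0,\qquad\|\zeta\|_I\le2\kappa,\qquad|v_I(\zeta)-(x^r-x^q)|\le3\kappa\rho .$$
Consequently $|S_I\cdot(x^r-x^q)|\le2\kappa E_I+C\kappa\rho$. Apply Lemma 3, using $|x^q-z_I|\le\kappa\rho$ and $\ell(I)\le\rho\le\kappa$. We obtain
$$|V_I|\le2\kappa E_I+C(\kappa\rho+\Delta_I).\tag{20}$$
For $\kappa\le1/4$, inequalities (19) and (20) imply
$$E_I+|V_I|\le C\sum_J(E_J+|V_J|)+C(\kappa\rho+\Delta_I).$$
This proves (18) for $I$ with a larger constant. The number of generations does not depend on $\kappa$, so one constant serves for all windows.

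**Proof of (14).** An initial window $I$ has $\rho_I\ge\kappa^{\nu_{i_0}}$. Testing with the velocity of Theorem 1(c) gives
$$F_I\le CE_I+C\kappa\rho_I .$$
Sum over the initial windows. We have $\sum F_I\ge T\varepsilon$ and $\sum\Delta_I\le\varepsilon\le\kappa$. By (15) and (18),
$$T\varepsilon\le C\kappa(1+L)+C\kappa T\varepsilon .$$
For small $\kappa$ this is (14).

**Conclusion.** By (10) and the Cauchy–Schwarz inequality, $L^2\le KT\varepsilon$. Together with (14), this gives
$$L\le C\varepsilon^{1/(2m)},\qquad T\le C\varepsilon^{1/m-1}.$$
Among the indices with $\varepsilon<f(x^{k-1})\le2\varepsilon$, at most one lies outside $I_\varepsilon$, and its step satisfies $\ell_k^2\le2K\varepsilon$. If $f(x^{k-1})=0$, then $\ell_k=0$.

Summing over dyadic values of $\varepsilon$, we find, for large $k$ with $f(x^k)>0$,
$$k\le Cf(x^k)^{1/m-1},\qquad\sum_{j>k}\ell_j\le Cf(x^k)^{1/(2m)} .$$
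The theorem follows with $\beta=1/(2m-2)$. □

We can now prove the main result.

**Theorem 3** *Let $g$ be proper, convex and lower semicontinuous, $h$ finite and convex, and $f=g-h$ bounded below. Let $\{x^k\}$ be a bounded sequence generated by DCPPA. Suppose that one of the following holds:*

*(i) $f$ is subanalytic and the sequence is consistent;*

*(ii) $g$ and $h$ are subanalytic.*

*Then $\sum_kd(x^k,x^{k+1})<\infty$, the sequence converges to a critical point $x^*$, and for some $\beta>0$*
$$f(x^k)-f(x^*)=O(k^{-1-2\beta}),\qquad d(x^k,x^*)=O(k^{-\beta}).$$
*In case (i), $\beta$ depends only on $f$ and $x^*$, and $0\in\partial^\circ f(x^*)$ if $g$ is finite near $x^*$.*

*Proof* In case (i), let $\Omega$ be a closed Euclidean ball containing the sequence in its interior. The function equal to $\min\{f,f(x^0)+1\}$ on $\Omega$ and to $+\infty$ elsewhere is lower semicontinuous. It is definable, because its graph is bounded and subanalytic. Its epigraph agrees with that of $f$ near each point $(x^k,f(x^k))$, so the two functions have the same Clarke subgradients at $x^k$. By Proposition 3, the $s^k$ are stratified gradients.

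In case (ii), take $\Omega=\{|x|\le R,\ |g(x)|\le R\}$ with $R$ so large that $\Omega$ contains the sequence. Stratify $g$ and $h$ simultaneously on $\Omega$. Then $a^k$ and $w^k$ are stratified gradients of $g$ and $h$, and $s^k$ is one of $f$.

In both cases, Proposition 5 and Theorem 2 give finite length, a limit $x^*$ and the stated rates, with $f^*$ in place of $f(x^*)$. The $a^k$ are bounded and
$$g(x^*)\ge g(x^k)+\langle a^k,\exp_{x^k}^{-1}x^*\rangle .$$
With lower semicontinuity, this shows that $g(x^k)\to g(x^*)$. Hence $f^*=f(x^*)$. Since $a^{k+1}-w^k\to0$, every cluster point of $\{w^k\}$ belongs to $\partial g(x^*)\cap\partial h(x^*)$.

In case (i) we may now discard finitely many terms, take for $\Omega$ the unit ball about $x^*$, and truncate at $f(x^*)+1$. The resulting exponent depends only on $f$ and $x^*$.

Finally, suppose in case (i) that $g$ is finite near $x^*$. Then $f$ is Lipschitz near $x^*$, so the distance from $s^k$ to the compact convex set $\partial^\circ f(x^*)$ tends to zero. By (11) and finite length, the partial sums of $\{s^k\}$ are bounded. The averages of the $s^k$ therefore tend to $0$, and $0\in\partial^\circ f(x^*)$. □

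**Corollary 1** *Under the standing assumptions, suppose that $f$ is subanalytic and that $g$ or $h$ is differentiable. Then every bounded DCPPA sequence has finite length and converges to a critical point.*

*Proof* Combine Proposition 4 and Theorem 3. □

**Remark 1** The sequence is bounded whenever the sublevel sets of $f$ are. The exponent $\beta$ is not explicit, and the constants in the rates depend on the decomposition and on the sequence.

## 5 Inexact Version

We next consider the method with relative errors from [7].

**Algorithm (IDCPPA-2)**

*Steps 1 and 2.* As in DCPPA, with an additional number $\eta\ge0$ such that $\eta c<1$.

*Step 3.* Find $x^{k+1}$ and $a^{k+1}\in\partial g(x^{k+1})$ such that
$$\big\|a^{k+1}-c_k^{-1}\exp^{-1}_{x^{k+1}}y^k\big\|\le\eta\,d(x^k,x^{k+1}).$$
Increase $k$ and go to Step 2.

Consistency is defined as before, and Proposition 4 is unchanged.

**Theorem 4** *Theorem 3 and Corollary 1 hold for bounded sequences generated by IDCPPA-2.*

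*Proof* Inequality (12) holds with $c_k^{-1}-\eta\ge c^{-1}-\eta>0$ in place of $c_k^{-1}$. The estimate $|a^k-w^{k-1}|=O(\ell_k)$ also persists. Thus Proposition 5 remains true, and the proof of Theorem 3 applies. □

## 6 Examples and applications

### 6.1 Examples

Both examples are Euclidean and use $c_k=1$. In this case an iteration of DCPPA is characterized by
$$w^k\in\partial h(x^k),\qquad w^k+x^k-x^{k+1}\in\partial g(x^{k+1}).\tag{21}$$
As in the classical counterexamples for gradient descent (see [27]), we use a spiral. Identify $\mathbb R^2$ with $\mathbb C$ and put
$$\gamma(t)=\Big(1+\frac1{\log t}\Big)e^{i\log t},\qquad u_k=\gamma(k),\qquad\Delta u_k=u_{k+1}-u_k .$$
Then $\gamma'=O(t^{-1})$, $\gamma''=O(t^{-2})$, and the cluster set of $\{u_k\}$ is the unit circle. The sequences below start at a sufficiently large index.

**Lemma 4** *Let $e_k\in\mathbb R^2$ and $b_k\in\mathbb R$ tend to zero and satisfy*
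$$e_{k+1}-e_k=O(k^{-2}),\qquad b_{k+1}-b_k=e_k\cdot\Delta u_k+O(k^{-3}).$$
*There is $\psi\in C^1(\mathbb R^2)$ with $\frac14$-Lipschitz gradient such that $\psi(u_k)=b_k$ and $\nabla\psi(u_k)=e_k$ for all large $k$.*

*Proof* For $j>k$ put $R_{jk}=b_j-b_k-e_k\cdot(u_j-u_k)$. If $j\le2k$, then $|u_j-u_k|\ge(j-k)/(4k)$, and summation gives
$$e_j-e_k=O\big((j-k)k^{-2}\big),\qquad R_{jk}=O\big((j-k)^2k^{-3}\big).$$
If $j>2k$, both quantities are $O(1/k)$, while $|u_k|-|u_j|\ge1/(C\log^2k)$.

Thus $|e_j-e_k|/|u_j-u_k|$ and $|R_{jk}|/|u_j-u_k|^2$ tend to zero as $k\to\infty$, uniformly in $j>k$. Whitney's theorem [28, Chap. VI] extends a tail of the data to a function whose $C^{1,1}$ norm is bounded by a constant times the supremum of these quotients and of $|e_k|,|b_k|$. □

**Example 1 (consistency cannot be omitted).** On $\mathbb R^3$, with $x=(u,t)$, let $f(x)=t^2/2$. Put
$$b_k=2\sum_{j\ge k}|\Delta u_j|^2,\qquad\lambda_k=1+b_{k+1}+2(b_{k+1}-b_k),\qquad e_k=-2\Delta u_k/\lambda_k .$$
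Since $\lambda_k=1+O(k^{-1})$ and $\lambda_{k+1}-\lambda_k=O(k^{-2})$, Lemma 4 provides a function $\psi$. Define
$$h(x)=\tfrac12|x|^2+2|t-1-\psi(u)|,\qquad g=f+h .$$
The function $h$ is a maximum of two convex functions, so $g$ and $h$ are convex.

At $x^k=(u_k,1+b_k)$, the set $\partial h(x^k)$ contains $x^k+\lambda(-e_k,1)$ for all $|\lambda|\le2$. Choose $w^k=x^k+\lambda_k(-e_k,1)$. By construction,
$$\lambda_k(-e_k,1)=2(x^{k+1}-x^k)+\nabla f(x^{k+1}).$$
Hence
$$w^k+x^k-x^{k+1}=x^{k+1}+\nabla f(x^{k+1})\in\partial g(x^{k+1}),$$
and (21) holds. So $\{x^k\}$ is a bounded DCPPA sequence for a convex quadratic, and it has a circle of cluster points.

**Example 2 (the Łojasiewicz inequality is not enough).** On $\mathbb R^4=\mathbb C^2$, with $x=(u,\zeta)$, let $\Gamma=\{|u|=1,\ \zeta=0\}$. We construct convex $C^1$ functions $g,h$ with these properties:

- $f=g-h$ is $C^2$ and compactly supported;
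- $f=0$ on $\Gamma$, and $|f|^{3/4}\le C|\nabla f|$ near $\Gamma$;
- some bounded DCPPA sequence has cluster set $\Gamma$.

The sequence is consistent by Proposition 4.

*The objective.* Let $\alpha$ be a positive zero of the Bessel function $J_0$, so that $e^{i\alpha\sin t}$ has mean zero. Let $\chi$ be smooth, equal to $1$ near $0$ and to $0$ on $[1,\infty)$. For $u=re^{i\theta}$ with $r>1$, put
$$\tau=\frac1{r-1},\qquad\sigma=e^{-3\tau/8},\qquad\vartheta=\alpha\sin(e^{\tau/3}),$$
$$\varphi(u)=2\int_\tau^\infty e^{-t}\big((1+t^{-1})^2+t^{-4}\big)\,dt-2r^2e^{-\tau}\sin(\theta-\tau).$$
For $r\le1$ put $\varphi=\sigma=0$. Both functions are smooth, and differentiation in polar coordinates gives $\nabla\varphi(\gamma(t))=-2\gamma'(t)$. Define
$$f_0(u,\zeta)=\varphi(u)+(\sigma^2+|\zeta|^2)\operatorname{Re}\big(\zeta e^{-i\vartheta\chi(|\zeta|/\sigma)}\big),$$
with the exponential factor read as $1$ when $r\le1$.

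We can write
$$f_0=\varphi+(\sigma^2+|\zeta|^2)\operatorname{Re}\zeta+\sigma^3G(\zeta/\sigma,\vartheta),$$
where $G$ is smooth and vanishes when its first argument has modulus at least $1$. As $r\downarrow1$, the derivatives of $\log\sigma$ and $\vartheta$ of order $j=1,2$ are $O(\sigma^{-j})$. The derivatives of the last term of order $j\le2$ are therefore $O(\sigma^{3-j})$.

It follows that $f_0$ is $C^2$, and that its derivatives of order $j\le2$ are $O(\operatorname{dist}(x,\Gamma)^{3-j})$ near $\Gamma$. Multiplying by a cutoff function for a thin neighbourhood of $\Gamma$, we obtain a compactly supported $f$ that equals $f_0$ near $\Gamma$ and satisfies $\|\nabla^2f\|\le\frac12$.

*The inequality.* The maps $\zeta\mapsto\zeta e^{-i\vartheta\chi(|\zeta|/\sigma)}$ preserve $|\zeta|$ and are uniformly bi-Lipschitz. The derivative of $(\sigma^2+|\zeta|^2)\operatorname{Re}\zeta$ with respect to $\operatorname{Re}\zeta$ is at least $\sigma^2+|\zeta|^2$. Also $\varphi=O(e^{-\tau})=O(\sigma^{8/3})$. Hence, near $\Gamma$,
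$$|f|^{3/4}\le C(\sigma^2+|\zeta|^2)\le C'|\nabla f| .$$

*The sequence.* At $x^k=(u_k,0)$ we have
$$\nabla f(x^k)=\big(-2\gamma'(k),\ k^{-3/4}e^{i\alpha\sin(k^{1/3})}\big).$$
Put
$$e_k=2\sum_{j\ge k}\big(\Delta u_j-\gamma'(j+1)\big),\qquad b_k=-\sum_{j\ge k}e_j\cdot\Delta u_j,\qquad W_k=\sum_{j>k}j^{-3/4}e^{i\alpha\sin(j^{1/3})}.$$
The first two series have terms $O(j^{-2})$. The summand of the third has an integrable derivative, so the series converges together with the corresponding integral. After a substitution this integral is $3\int^\infty t^{-1/4}e^{i\alpha\sin t}dt$, which converges by Dirichlet's test. Let $\psi$ be given by Lemma 4.

*The decomposition.* We use a theorem of Azagra and Mudarra [29]. Let $E$ be compact, $q:E\to\mathbb R$ a function and $Q:E\to\mathbb R^n$ a continuous map. Suppose that
$$q(x)\ge q(y)+Q(y)\cdot(x-y)\qquad(x,y\in E),$$
with equality only if $Q(x)=Q(y)$. Then $q$ has a convex $C^1$ extension to $\mathbb R^n$ whose gradient on $E$ is $Q$.

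Take $E=\Gamma\cup\{x^k\}$ and
$$q(u,0)=\tfrac14|u|^2+\psi(u),\qquad Q(u,0)=\big(\tfrac12u+\nabla\psi(u),\,W\big),$$
where $W=W_k$ at $x^k$ and $W=0$ on $\Gamma$. The hypotheses hold because $W_k\to0$ and $\frac14|u|^2+\psi$ is strictly convex. With the extended $q$, put $h=q+\frac14|x|^2$ and $g=f+h$. Both are convex and $C^1$, and $\nabla h(x^k)=x^k+(e_k,W_k)$. The definitions of $e_k$ and $W_k$ give
$$\nabla g(x^{k+1})+x^{k+1}=\nabla h(x^k)+x^k,$$
which is (21).

### 6.2 Application to related problems and methods

*Constrained maximization.* Let $X\subset M$ be nonempty, compact and convex, and let $h:M\to\mathbb R$ be convex. Take for $g$ the indicator function of $X$. Then DCPPA is the projected ascent method for $\max_Xh$ considered in [7, Sect. 6.2]. By Theorem 3, all its sequences converge if $X$ and $h$ are subanalytic. The same holds if $h$ is differentiable and only its restriction to $X$ is subanalytic.

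*The classical DC algorithm.* On $\mathbb R^n$ this method chooses $w^k\in\partial h(x^k)$ and then $x^{k+1}$ with $a^{k+1}:=w^k\in\partial g(x^{k+1})$. With $H_k=h(x^k)$ and $\omega^k=w^k$, conditions (9) and (11) are immediate, and
$$\delta_{k+1}=\big[g(x^k)-g(x^{k+1})-w^k\cdot(x^k-x^{k+1})\big]+D_{k+1,k}.$$
If $g$ or $h$ is strongly convex, (10) follows. Theorem 3 and Corollary 1 therefore hold for this method too. For finite $h$, the locally Lipschitz gradient in the convergence theorem of [10] can thus be replaced by differentiability of one component, or by a consistent choice of subgradients.

*Bregman proximal steps.* Let $f$ be proper, lower semicontinuous, subanalytic and bounded below on $\mathbb R^n$. Let $H:\mathbb R^n\to\mathbb R$ be any differentiable strongly convex function, and suppose that
$$x^{k+1}\in\arg\min_x\big\{f(x)+H(x)-\nabla H(x^k)\cdot x\big\}.$$
Then $s^{k+1}=\nabla H(x^k)-\nabla H(x^{k+1})$ is a Fréchet subgradient of $f$, and (9)–(11) hold with $H_k=H(x^k)$ and $\omega^k=\nabla H(x^k)$. By Theorem 2, every bounded sequence of this kind has finite length. The Łojasiewicz analysis of Bregman methods in [30] assumes that $\nabla H$ is locally Lipschitz.
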